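# Convergence and divergence of flexible conjugate gradient iterations associated with subproper splittings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Ax=b$ be a consistent Hermitian positive semidefinite system, and let $B$ be a Hermitian positive semidefinite preconditioner whose kernel lies in that of $A$. If the systems with matrix $B$ are solved to a relative accuracy $\epsilon<1$ in the $B$-seminorm, the residuals of the flexible conjugate gradient method tend to zero. We ask whether the iterates tend to a solution. For the version that keeps one search direction, we show that this is guaranteed for all systems with $\kappa(B^+A)\le\kappa$ if and only if $\epsilon$ is below an explicit threshold $\epsilon_*(\kappa)\sim\sqrt{8/\kappa}$. Above the threshold, suitably chosen inner errors make the iterates grow exponentially, in exact arithmetic and for a system of order five. For any fixed positive number of stored directions, the threshold is still of order $\kappa^{-1/2}$.

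**Keywords:** Singular linear systems, flexible conjugate gradients, variable preconditioning.

## 1. Introduction and notation

Consider the system

$$Ax=b,\qquad b\in R(A),\tag{1.1}$$

and a subproper splitting $A=B-C$. That is, $A\ne0$ and $B$ are Hermitian positive semidefinite $n\times n$ matrices with $N(B)\subset N(A)$. Let $S$ be a subspace complementary to $N(B)$.

Notay [12] showed that polynomial acceleration carries over from regular systems to this setting. A key step is his Lemma 4.1: iterates which converge in the seminorm $|\cdot|_A$ converge in the ordinary sense. He also noted that the limit is affected by rounding errors unless $N(B)=N(A)$, and he proposed a projected scheme as a safeguard.

We ask whether that lemma survives when the systems $Bz=r_k$, with $r_k=b-Ax_k$, are solved only approximately. We assume that the computed solutions satisfy

$$z_k\in S,\qquad |z_k-B^+r_k|_B\le\epsilon\,|B^+r_k|_B,\qquad 0\le\epsilon<1.\tag{1.2}$$

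The standard acceleration is then the flexible conjugate gradient method FCG($m$) [1,5,13]. Starting from $x_0\in S$, and as long as $r_k\neq0$, it computes

$$\delta_k=z_k-\sum_{j=\max(0,k-m)}^{k-1}\frac{(z_k,A\delta_j)}{(\delta_j,A\delta_j)}\,\delta_j,\qquad a_k=\frac{(r_k,\delta_k)}{(\delta_k,A\delta_k)},\qquad x_{k+1}=x_k+a_k\delta_k.\tag{1.3}$$

Its residuals tend to zero for every $\epsilon<1$. Its iterates need not converge.

To state the result, define $\epsilon_*(\kappa)\in(0,1)$ for $\kappa\ge1$ by

$$\frac{\epsilon_*^2}{1-\epsilon_*^2}=\min_{0<t<1}\left[\frac{t^2}{1-t^2}+\frac{8\kappa}{\big(\kappa-1+(\kappa+1)t\big)^2}\right].\tag{1.4}$$

Theorems 4.2 and 5.1 prove the following statement.

*The iterates of* FCG(1) *converge to a solution for all systems with $\kappa(B^+A)\le\kappa$, all $x_0$ and all $z_k$ satisfying* (1.2) *if and only if $\epsilon<\epsilon_*(\kappa)$.*

Theorems 4.1 and 5.2 treat longer recurrences. For fixed $m\ge1$ and $\kappa\to\infty$, they place the threshold between $(2-o(1))/\sqrt\kappa$ and $(2\sqrt{m+1}+o(1))/\sqrt\kappa$.

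Conjugate gradients for singular systems are analysed in [6,7,12] with a fixed preconditioner or none. The failures described in [7,9] are caused by inconsistent right-hand sides. Morikuni [10] gives conditions under which flexible GMRES determines a solution of a singular system. The analyses of FCG in [5,8,13] concern regular systems and bound the $A$-norm of the error, which does not control components in $N(A)$. Variable preconditioners are nevertheless applied to singular systems, for instance to graph Laplacians [11]. We know of no published example of the divergence found here, nor of a criterion that excludes it.

Sections 2 and 3 collect the required inequalities and the basic properties of (1.3). Convergence is proved in Section 4, and divergent iterations are constructed in Section 5. Section 6 discusses some consequences.

### Notation

The scalar product $(u,v)$ is linear in $u$, its norm is $\|u\|$, and $\cos(u,v)=|(u,v)|/(\|u\|\,\|v\|)$. We write $N(A)$, $R(A)$ and $A^+$ for the null space, range and Moore–Penrose inverse, and $|u|_A=\sqrt{(u,Au)}$.

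As in [12], $\nu_{\min}$ and $\nu_{\max}$ are the extreme positive eigenvalues of $B^+A$, and $\kappa(B^+A)=\nu_{\max}/\nu_{\min}$. We set

$$\mu=\sqrt{1-\epsilon^2},\qquad \gamma=\frac{1+\epsilon}{1-\epsilon},\qquad L=\tfrac12\ln\kappa .$$

Arithmetic is exact throughout. An iteration that stops with $r_k=0$ counts as convergent.

## 2. Angles and condition numbers

We first remove $B$ by a change of variables. Let the columns of $T$ be a basis of $S$ with $T^*BT=I$, and write $x_k=T\hat x_k$ and $z_k=T\hat z_k$. Then (1.3) becomes the same scheme for $\hat A=T^*AT$ and $\hat b=T^*b$, with residuals $\hat r_k=T^*r_k$.

Since $TT^*r_k$ solves $Bz=r_k$, condition (1.2) becomes $\|\hat z_k-\hat r_k\|\le\epsilon\|\hat r_k\|$. The matrices $\hat A$ and $B^+A$ have the same positive eigenvalues with the same multiplicities, namely those of the pencil $A-\nu B$ on $\mathbb C^n/N(B)$. Moreover, $\hat A$ is singular exactly when $N(B)\ne N(A)$.

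**In all proofs we therefore take $B=I$.**

The iterates do not change when $z_k$ is multiplied by a nonzero scalar. Hence (1.2) may be replaced by

$$\cos(z_k,r_k)\ge\mu ,\tag{2.1}$$

and we call such a vector $z_k$ *admissible*.

We use the Kantorovich inequality in the following form. If $G$ and $H$ are Hermitian positive definite and the extreme eigenvalues of $G^{-1}H$ have ratio at most $e^{2\varphi}$, then

$$(u,Hu)\,(Gu,H^{-1}Gu)\le\cosh^2\varphi\;(u,Gu)^2 .\tag{2.2}$$

The next lemma is known; see [2] and [8, Theorems 2.1 and 6.3].

**Lemma 2.1.** *Let $\varphi\ge0$.*

(1) *If $(u,r)>0$, then $\cos(u,r)\ge1/\cosh\varphi$ if and only if $r=Gu$ for some Hermitian positive definite $G$ with $\kappa(G)\le e^{2\varphi}$.*

(2) *If $u,r\in R(A)$, $\cos(u,r)\ge1/\cosh\varphi$ and $\kappa(A)\le e^{2L}$, then*

$$|u|_A\,|r|_{A^+}\le\cosh(\varphi+L)\,|(u,r)| .$$

**Proof.** (1) The "if" part is (2.2) with $H=I$. For the converse we may assume that $u$ and $r$ are distinct unit vectors. In a suitable orthonormal basis of their span, $u=(\cos\alpha,\sin\alpha)$ and $r=(\sin\alpha,\cos\alpha)$ with $0<\alpha<\pi/4$. Take $G=\operatorname{diag}(\tan\alpha,\cot\alpha)\oplus I$, and note that $\cosh(\ln\cot\alpha)=1/\sin2\alpha\le\cosh\varphi$.

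(2) Scale $u$ so that $(u,r)>0$ and apply (1) within $R(A)$. Then use (2.2) with $H$ the restriction of $A$ to $R(A)$. □

Since $1/\mu=\cosh(\frac12\ln\gamma)$, part (1) gives a second interpretation of (1.2). Up to scalar factors, the vectors $z_k$ are exactly those obtained from a sequence of subproper splittings, by solving

$$B_kz_k=r_k,\qquad z_k\in S,\qquad B\le B_k=B_k^*\le\gamma B .\tag{2.3}$$

Finally, substituting $t=\tanh\varphi$ in (1.4) shows that $\mu_*=\sqrt{1-\epsilon_*^2}$ satisfies

$$\mu_*=\max_{\varphi\ge0}\frac{g(\varphi+L)}{\cosh\varphi},\qquad g(\alpha)=\frac{\sinh\alpha}{\sqrt{1+\cosh^2\alpha}} .\tag{2.4}$$

## 3. Flexible conjugate gradient iterations

Let $P$ be the orthogonal projector onto $R(A)$, and put

$$e_k=A^+r_k,\qquad s_k=x_{k+1}-x_k,\qquad p_k=Ps_k=e_k-e_{k+1}.$$

As in the regular case [8, Lemma 3.2], induction on $k$ shows that the vectors $\delta_j$ with $k-m\le j\le k$ are mutually $A$-orthogonal and orthogonal to $r_{k+1}$. In particular $(\delta_k,r_k)=(z_k,r_k)\ne0$, so $\delta_k\notin N(A)$ and no breakdown occurs. Further,

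$$E_k:=|p_k|_A^2=(p_k,r_k)=(a_kz_k,r_k)=|e_k|_A^2-|e_{k+1}|_A^2>0 .\tag{3.1}$$

Suppose that $\kappa(A)\le\kappa$. We have $E_k=|(z_k,r_k)|^2/|\delta_k|_A^2$ and $|\delta_k|_A\le|z_k|_A$. Lemma 2.1(2), applied to $Pz_k$ and $r_k$, gives the familiar estimate (cf. [8, Theorem 4.2])

$$q_k:=\frac{|e_{k+1}|_A}{|e_k|_A}\le\bar q:=\frac{\kappa\gamma-1}{\kappa\gamma+1}<1 .\tag{3.2}$$

Thus $Px_k$ always converges, and any limit of $(x_k)$ solves (1.1). This settles the case $N(B)=N(A)$.

By (2.1), (3.1) and $\|r_k\|\ge\sqrt{\nu_{\min}}\,|e_k|_A$, we also have

$$\|a_kz_k\|\le\frac{E_k}{\mu\|r_k\|}\le\frac{\bar q^{\,k}\,|e_0|_A}{\mu\sqrt{\nu_{\min}}} .\tag{3.3}$$

The new contributions to the iterates are therefore summable. Divergence can only come from their amplification by the recurrence, which the next lemma exhibits.

**Lemma 3.1.** *Let $m\ge1$. Let $(e_k)$ be any sequence in $R(A)$ such that $p_k=e_k-e_{k+1}\ne0$ and*

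$$(p_k,Ae_j)=0\qquad\text{for }k<j\le k+m+1 .\tag{3.4}$$

*Given $h\in N(A)$ and scalars $c_k$, put $z_0=p_0+h$ and $z_k=p_k-c_kp_{k-1}$ for $k\ge1$. Then* (1.3), *started at $x_0=A^+b-e_0$, yields*

$$r_k=Ae_k,\qquad s_k=\delta_k=p_k+c_1\cdots c_k\,h .$$

**Proof.** By (3.4), $(p_j,Ap_k)=0$ for $0<k-j\le m$. By induction, only the term $j=k-1$ survives in (1.3), so that $\delta_k=z_k+c_k\delta_{k-1}$. Also $a_k=(Ae_k,p_k)/|p_k|_A^2=1$. □

## 4. Convergence to a solution

We begin with a condition that is valid for every truncation.

**Theorem 4.1.** *Let $\kappa(B^+A)\le\kappa$ and let* (1.2) *hold. For every $m\ge0$ and every solution $x$ of* (1.1),

$$|x_{k+1}-x_k|_B\le\mu^{-k-1}\,\frac{|x_k-x|_A}{\sqrt{\nu_{\min}}} .\tag{4.1}$$

*Consequently, $(x_k)$ converges to a solution if $\epsilon<2\sqrt{\kappa\gamma}/(\kappa\gamma+1)$.*

**Proof.** Let $W_k$ be the span of the $\delta_j$ with $\max(0,k-m)\le j<k$. Define $\Lambda_k\ge0$ by $1+\Lambda_k^2=\mu^{-2k}$. Suppose that

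$$\|(I-P)w\|\le\Lambda_k\|Pw\|\qquad\text{for all }w\in W_k,$$

as is true for $k=0$. We prove the same inequality, with $\Lambda_{k+1}$, on $W_k+\operatorname{span}(z_k)$. This space contains both $W_{k+1}$ and $s_k$.

An element of this space that is not in $W_k$ is a multiple of $v=r+y+w$, where

$$r=r_k/\|r_k\|,\qquad y\perp r,\qquad \|y\|\le\epsilon/\mu,\qquad w\in W_k .$$

Since $r=Pr$ is orthogonal to $y+w$, we have $\|Pv\|^2=1+\|P(y+w)\|^2$. Two applications of the Cauchy–Schwarz inequality give

$$\begin{aligned}\|(I-P)v\|&\le\|(I-P)y\|+\Lambda_k\|Py\|+\Lambda_k\|P(y+w)\|\\&\le(\epsilon/\mu)\sqrt{1+\Lambda_k^2}+\Lambda_k\|P(y+w)\|\le\Lambda_{k+1}\|Pv\| .\end{aligned}$$

Hence $\|s_k\|\le\mu^{-k-1}\|p_k\|$, and (4.1) follows from (3.1). The condition on $\epsilon$ is equivalent to $\bar q<\mu$, so (3.2) makes $\sum\|s_k\|$ finite. □

For the rest of this section let $m=1$. The scheme then has the form

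$$s_0=a_0z_0,\qquad s_k=a_kz_k+c_ks_{k-1}\tag{4.2}$$

with scalars $c_k$. We need to bound products of consecutive $c_k$. For this purpose set

$$\beta_k=\frac{\|p_k\|}{\|p_{k-1}\|},\qquad R_k=\frac{E_k}{\|p_k\|^2}\in[\nu_{\min},\nu_{\max}],\qquad\sigma_k=\ln\frac{R_{k-1}}{R_k},$$

and, for $\varphi\ge0$ and real $\sigma$,

$$\Phi(\varphi,\sigma)=\frac1{\cosh^2(\varphi+L)}\left[\frac{\sinh^2(\varphi+L)}{\mu^2\cosh^2\varphi}-e^\sigma\right].$$

**Lemma 4.1.** *Let $\kappa(A)\le\kappa$ and let* (2.1) *hold.*

(1) *We have $|c_k|\le\beta_k/\mu$. If $c_k\ne0$, there is $\varphi_k\ge0$ such that $|c_k|^2q_k^2\le\beta_k^2\,\Phi(\varphi_k,\sigma_k)$.*

(2) *The set where $\Phi>0$ is convex, and $\ln\Phi$ is concave on it.*

**Proof.** (1) Assume $c_k\neq0$ and consider the two vectors

$$u=P(a_kz_k)=p_k-c_kp_{k-1},\qquad \tilde u=\frac{\bar c_k}{\beta_k}\,p_k-\beta_kp_{k-1}.$$

Expanding their squared norms shows that $\|\tilde u\|=\|u\|$. By (3.3), therefore, $\|\tilde u\|\,\|r_k\|\le E_k/\mu$. Since $p_{k-1}$ is orthogonal to $r_k$ and to $Ap_k$,

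$$|(\tilde u,r_k)|=\frac{|c_k|}{\beta_k}E_k,\qquad|\tilde u|_A^2=\frac{|c_k|^2}{\beta_k^2}E_k+\beta_k^2E_{k-1}.$$

Thus $1\ge\cos(\tilde u,r_k)\ge\mu|c_k|/\beta_k$, which proves the first claim.

Define $\varphi_k\ge0$ by $\cosh\varphi_k=\beta_k/(\mu|c_k|)$, and apply Lemma 2.1(2) to $\tilde u$ and $r_k$. Squaring and dividing by $|c_k|^2\beta_k^{-2}E_k|e_k|_A^2$, we obtain

$$1+e^{\sigma_k}\mu^2\cosh^2\varphi_k\le(1-q_k^2)\cosh^2(\varphi_k+L).$$

This says that $q_k^2\le\mu^2\cosh^2\varphi_k\;\Phi(\varphi_k,\sigma_k)$, which is the second claim.

(2) The function $\psi(\varphi)=2\ln\sinh(\varphi+L)-2\ln(\mu\cosh\varphi)$ is concave. So the set $\{\Phi>0\}=\{\sigma<\psi(\varphi)\}$ is convex. On this set,

$$\ln\Phi=\psi(\varphi)-2\ln\cosh(\varphi+L)+\ln\big(1-e^{\sigma-\psi(\varphi)}\big).$$

The first two terms are concave. The third is a concave decreasing function of the convex function $\sigma-\psi(\varphi)$, so it is concave too. □

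We can now prove the positive half of the main result.

**Theorem 4.2.** *Let $m=1$ and $\kappa(B^+A)\le\kappa$, and let* (1.2) *hold with $\epsilon<\epsilon_*(\kappa)$. Then $(x_k)$ converges to a solution of* (1.1). *More precisely, there are $C_0$ and $\rho<1$, depending only on $\kappa$ and $\epsilon$, such that for every solution $x$*

$$|x_{k+1}-x_k|_B\le C_0\,(k+1)\rho^k\,\frac{|x_0-x|_A}{\sqrt{\nu_{\min}}} .$$

**Proof.** By (2.4), the hypothesis $\mu>\mu_*$ means that $\Phi(\varphi,0)<1$ for all $\varphi\ge0$. Also $\Phi(\varphi,0)\to0$ as $\varphi\to\infty$. We may thus choose $\rho\in(\bar q,1)$ with $\Phi(\varphi,0)\le\rho^2$ for all $\varphi\ge0$.

Let $j<k$, where step $k$ is carried out, and suppose that $c_{j+1},\dots,c_k$ are nonzero. Use the first bound of Lemma 4.1(1) for $c_k$ and the second for the other factors. The products of the $\beta_i$ and of the $q_i$ telescope, giving

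$$|c_{j+1}\cdots c_k|^2\le\frac1{\mu^2}\,\frac{\|p_k\|^2}{|e_k|_A^2}\,\frac{|e_{j+1}|_A^2}{\|p_j\|^2}\prod_{i=j+1}^{k-1}\Phi(\varphi_i,\sigma_i).$$

By (3.1) and (3.2), the factor before the product is at most $\kappa/(\mu^2(1-\bar q^2))$.

The product has $l=k-j-1$ positive factors. If $l\ge1$, let $\bar\varphi$ and $\bar\sigma$ be the means of their arguments. The sum of the $\sigma_i$ telescopes as well, so $\bar\sigma\ge-(\ln\kappa)/l$. Lemma 4.1(2) and Jensen's inequality now give

$$\prod_{i=j+1}^{k-1}\Phi(\varphi_i,\sigma_i)\le\Phi(\bar\varphi,\bar\sigma)^l\le\Big(\rho^2+\frac{\ln\kappa}l\Big)^l\le\kappa^{1/\rho^2}\rho^{2l}.$$

Hence, with $C_1\ge1$ depending only on $\kappa$ and $\epsilon$,

$$|c_{j+1}\cdots c_k|\le C_1\rho^{k-j}.\tag{4.3}$$

This bound is trivial if one of the factors vanishes. By (4.2),

$$s_k=\sum_{j=0}^k c_{j+1}\cdots c_k\,a_jz_j ,\tag{4.4}$$

and the theorem follows from (3.3) and (4.3). □

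## 5. Divergent iterations

By Lemma 3.1, divergence follows if the $z_k$ can be made admissible with $h\ne0$, with all $c_k>0$, and with $c_k=c\ge1$ for large $k$. The component of $x_k$ in $N(A)$ then grows linearly if $c=1$ and exponentially if $c>1$.

Our error sequences are modelled on the linearly convergent behaviour of conjugate gradients with a nonstandard first direction, found by Crowder and Wolfe [3] and analysed by Powell [14]. Two further steps are needed. This behaviour must be reached from the standard start $\delta_0=z_0$, and the coefficient $c_k$ must be raised to $1$.

The second step uses the following identity. If $\|p_k\|=q\|p_{k-1}\|$, then $\|p_k-q^2p_{k-1}\|=q\|p_k-p_{k-1}\|$. Since $(p_{k-1},r_k)=0$, it follows that

$$\cos(p_k-p_{k-1},r_k)=q\,\cos(p_k-q^2p_{k-1},r_k).\tag{5.1}$$

### 5.1. One stored direction

**Theorem 5.1.** *Let $m=1$, $N(B)\ne N(A)$ and $\kappa\ge1$. Assume that $B^+A$ has four independent eigenvectors, two for an eigenvalue $\nu>0$ and two for the eigenvalue $\kappa\nu$. If $\epsilon\ge\epsilon_*(\kappa)$, then for every $b\in R(A)$ there are $x_0\in S$ and vectors $z_k$ satisfying* (1.2) *such that $\|x_k\|\to\infty$. If $\epsilon>\epsilon_*(\kappa)$, the growth can be made exponential.*

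**Proof.** *Coordinates.* Scale the system so that the two eigenvalues are $e^{-L}$ and $e^L$. Choose the four eigenvectors $A$-orthonormal, and let $U$ be their real span. Identify $U$ with $\mathbb C^2$, regarded as a real space, by sending them in order to

$$(1,1)/\sqrt2,\qquad(i,i)/\sqrt2,\qquad(1,-1)/\sqrt2,\qquad(i,-i)/\sqrt2 .$$

In this proof complex numbers serve only as coordinates in real planes. On $U$ we have

$$(u,Av)=\operatorname{Re}(u_1\bar v_1+u_2\bar v_2),\qquad A=e^{-LJ},$$

where $J$ exchanges the two coordinates. Both $J$ and multiplication by a unimodular number preserve $|\cdot|_A$ and commute with $A$. They therefore also preserve $\|\cdot\|$.

Let $\varphi$ attain the maximum in (2.4), and put

$$\alpha=\varphi+L>0,\qquad\xi=\coth\alpha,\qquad q=g(\alpha)=(2\xi^2-1)^{-1/2}<1 .$$

Since $\xi I-J=e^{-\varphi J}A/\sinh\alpha$, Lemma 2.1(1) gives

$$\cos\big((\xi I-J)e,Ae\big)\ge\frac1{\cosh\varphi}=\frac{\mu_*}q>\mu\qquad(0\ne e\in U).\tag{5.2}$$

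By compactness there is $\vartheta>0$ such that, for $z,e\in U$ with $e\neq0$,

$$|z-(\xi I-J)e|_A\le2\vartheta|e|_A\quad\Longrightarrow\quad\cos(z,Ae)>\mu .\tag{5.3}$$

*The error sequence.* Put $\xi'=\xi+\vartheta$ and

$$\Gamma=\frac{(\xi\xi'-1)^2}{(\xi^2-1)(\xi'^2-1)}=1+\frac{\vartheta^2}{(\xi^2-1)(\xi'^2-1)}>1 .$$

Choose $N$ so large that $\eta_0:=\Gamma^{-N}\sqrt{\xi^2-1}\le\vartheta$. Let $\xi_k=\xi'$ if $k<4N$ and $k\equiv2,3\pmod4$, and let $\xi_k=\xi$ otherwise. Define $\eta_k>0$, $w_k$ and $v_k$ by

$$\eta_k\eta_{k+1}=\xi_k\xi_{k+1}-1,\qquad w_k=\xi_k+i\eta_k,\qquad v_0=1,\qquad v_{k+1}=v_k/w_k .$$

Then $\eta_{4j+4}=\Gamma\eta_{4j}$ for $j<N$. Hence for $k\ge4N$ we have $w_k=w:=\xi+i\sqrt{\xi^2-1}$, and $|w|=1/q$. For all $k$,

$$w_kw_{k+1}=1+i\tau_k,\qquad\tau_k=\xi_k\eta_{k+1}+\xi_{k+1}\eta_k>0 .$$

Set $e_k=J^k(v_k,v_{k+1})$. Since $v_k-v_{k+2}=i\tau_kv_{k+2}$,

$$p_k=J^k(i\tau_kv_{k+2},0),\qquad e_{k+1}=J^k(v_{k+2},v_{k+1}),\qquad e_{k+2}=J^k(v_{k+2},v_{k+3}).$$

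So (3.4) holds with $m=1$.

*Admissibility for $k\le4N$.* Consider

$$y_k=J^k(\xi_{k+1}v_k-v_{k+1},\ \xi_kv_{k+1}-v_k).$$

It satisfies $|y_k-(\xi I-J)e_k|_A\le\vartheta|e_k|_A$. The identity $\xi_{k+1}\tau_k-\eta_{k+1}=\eta_k|w_{k+1}|^2$ gives

$$y_k=\eta_kJ^k\big(i|w_{k+1}|^2v_{k+2},\ -iv_{k+1}\big).\tag{5.4}$$

For $k\ge1$ we have $p_{k-1}=J^k(0,i\tau_{k-1}v_{k+1})$. Therefore $y_k$ is a positive multiple of

$$p_k-c_k'p_{k-1},\qquad c'_k=\frac{\tau_k}{\tau_{k-1}|w_{k+1}|^2}>0 .$$

By (5.3), the choice $c_k=c_k'$ is admissible. We use it for $1\le k\le4N$.

For $k=0$, deleting the second coordinate in (5.4) leaves a multiple of $p_0$ and changes $y_0$ by at most $\eta_0|e_0|_A$ in the $A$-norm. So $\cos(p_0,Ae_0)>\mu$ by (5.3). Hence $z_0=p_0+h$ is admissible for every sufficiently small $h\in N(A)$, and we fix such an $h\ne0$.

*Admissibility for $k>4N$.* Here $c_k'=q^2$, $y_k=(\xi I-J)e_k$ and $p_k=w^{-1}Jp_{k-1}$. In particular $\|p_k\|=q\|p_{k-1}\|$. By (5.1) and (5.2),

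$$\cos(p_k-p_{k-1},Ae_k)\ge\mu_*\ge\mu ,$$

so $c_k=1$ is admissible.

Finally, $e_{k+1}=w^{-1}Je_k$ for $k\ge4N$. Thus $\cos(p_k-cp_{k-1},Ae_k)$ does not depend on $k>4N$, and it is continuous in $c$. If $\mu<\mu_*$, some constant $c>1$ is therefore admissible. □

The theorem applies to $B=I$ and $A=\operatorname{diag}(0,1,1,\kappa,\kappa)$. Together with Theorem 4.2, it proves the equivalence stated in Section 1.

**Remark.** For $\kappa>1$ and $\epsilon>0$, the construction can also be run with $\varphi=0$ and $q=g(L)$. For $k>4N$ the vector $p_k-q^2p_{k-1}$ is then parallel to $r_k$ and has norm $q\sqrt{1-q^2}\,\|p_{k-1}\|$. So the value

$$c=q^2+(\epsilon/\mu)\,q\sqrt{1-q^2}$$

is admissible. For $\kappa=10^4$ and $\epsilon=0.1$, the iterates eventually grow by a factor of about $10^5$ for each tenfold reduction of the residual.

Knyazev and Lashuk [8] assume instead that every preconditioner is individually good. In that setting the threshold is an absolute constant.

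**Corollary 5.1.** *Let $m=1$ and $K\ge1$. Let $z_k$ be given by* (2.3) *for some $\gamma$, however large, and suppose that $\kappa(B_k^+A)\le K$ for all $k$. These assumptions guarantee convergence to a solution if and only if*

$$K<K_*=\Big(1+\sqrt2+\sqrt{2+2\sqrt2}\Big)^2=21.26\ldots$$

**Proof.** For $\kappa=1$, (1.4) gives

$$\mu_*^{-2}=\min_{0<t<1}\Big[\frac1{1-t^2}+\frac2{t^2}\Big]=(1+\sqrt2)^2 .$$

Hence $\epsilon_*(1)=(K_*-1)/(K_*+1)$.

Let $K<K_*$. Lemma 2.1(2) with $\varphi=0$, applied in the variables associated with $B_k$, gives

$$|(z_k,r_k)|\ge\frac{2\sqrt K}{K+1}\,|z_k|_A\,|r_k|_{A^+}.$$

So $Pz_k$ is admissible for the reference preconditioner $A$, with $S=R(A)$ and tolerance $(K-1)/(K+1)<\epsilon_*(1)$. Replacing $z_k$ by $Pz_k$ does not change the $c_k$, so (4.3) holds. Estimate (3.3) holds for the original $z_k$ whatever the value of $\gamma$. Convergence follows from (4.4).

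Conversely, apply Theorem 5.1 to $B=I$ and $A=\operatorname{diag}(0,1,1,1,1)$ with $\epsilon=\epsilon_*(1)$. By (2.3), the divergent iteration is produced by matrices with $I\le B_k\le K_*I$. These satisfy $\kappa(B_k^{-1}A)\le K_*$. □

### 5.2. Several stored directions

**Theorem 5.2.** *Let $1\le m<\infty$, $\epsilon>0$ and $\mu<\hat q<1$. Put $M=m+1$ and $\omega=M^{-1}\arccos(\hat q^{\,M})$. There is a real consistent system with $B=I$ and*

$$\kappa(A)\le\min\left\{\frac4{\sin^2\omega},\ \Big(\frac{1+\hat q}{1-\hat q}\Big)^2\right\}\tag{5.5}$$

*on which* FCG($m$) *diverges exponentially for some $x_0$ and some $z_k$ satisfying* (1.2).

**Proof.** We construct a real space with a scalar product $\langle\cdot,\cdot\rangle$ and a self-adjoint positive definite operator $A$. The Euclidean product is then defined by $(u,v)=\langle u,A^{-1}v\rangle$, so that $\langle u,v\rangle=(u,Av)$. A null direction is appended at the end.

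*Stationary sequences.* For $0<q\le\hat q$ let

$$\theta_j=\frac{\arccos(q^M)+2\pi j}M,\qquad0\le j<M .$$

In $\mathbb C^M$, regarded as a real space with $\langle u,v\rangle=\operatorname{Re}\sum u_j\bar v_j$, put

$$u_k=M^{-1/2}\big(e^{ik\theta_j}\big)_j,\qquad f_k(q)=\sqrt{1-q^2}\sum_{l\ge0}q^lu_{k+l},\qquad A_q=\operatorname{diag}\big(|1-qe^{i\theta_j}|^2\big).$$

The product $\langle u_k,u_{k+l}\rangle$ equals $\cos l\theta_0$ if $M$ divides $l$, and vanishes otherwise. For $1\le d\le M$, it follows that $\langle u_k,f_{k+d}\rangle$ is a multiple of $\operatorname{Re}\,[\zeta/(1-\zeta)]$, where $\zeta=q^Me^{iM\theta_0}$. This is zero because $\operatorname{Re}\zeta=|\zeta|^2$.

Now $f_k-qf_{k+1}=\sqrt{1-q^2}\,u_k$, and $\langle f_k,f_k\rangle$ does not depend on $k$. We deduce the first of the relations

$$\langle f_k,f_{k+d}\rangle=q^d\quad(0\le d\le M),\qquad A_qf_k=(f_k-qf_{k+1})-q(f_{k-1}-qf_k).\tag{5.6}$$

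The second holds componentwise. Since $\cos\theta_j\le\cos\omega$, the eigenvalues of $A_q$ lie in both

$$[\sin^2\omega,\,4]\qquad\text{and}\qquad[(1-\hat q)^2,(1+\hat q)^2].\tag{5.7}$$

By (5.6), the sequence $e_k=q^kf_k(q)$ satisfies (3.4) and $A_qe_k=p_k-q^2p_{k-1}$. Passing from $k$ to $k+1$ multiplies it by $q$ times an isometry that commutes with $A_q$. We now make two choices.

(a) For $q=\hat q$, (5.1) gives $\cos(p_k-p_{k-1},A_qe_k)=\hat q>\mu$. Fix $c>1$ with $\cos(p_k-cp_{k-1},A_qe_k)>\mu$. This cosine does not depend on $k$.

(b) As $q\to0$ we have $A_q\to I$ and $\cos(p_0,A_qe_0)\to1$. Fix $\check q\in(0,\hat q)$ for which this cosine exceeds $\mu$.

*Passage from $\check q$ to $\hat q$.* Let $N$ be a large integer. All $O$-terms below are uniform in $k$. Put

$$q(t)=\check q+(\hat q-\check q)\,t/N,\qquad t_k=\min(k/N,N),\qquad q_k=q(t_k).$$

Let $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise, so that $\sum_{l=0}^N\chi(t-l)^2=1$ on $[0,N]$. On $(\mathbb C^M)^{N+1}\oplus\mathbb R^{M+1}$ define

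$$A=\Big(\bigoplus_{l=0}^NA_{q(l)}\Big)\oplus I,\qquad F_k=\Big(\bigoplus_{l=0}^N\chi(t_k-l)\,f_k(q(l))\Big)\oplus0 .$$

By (5.7), the bound (5.5) holds, and the two norms are equivalent uniformly in $N$.

At most two blocks of $F_k$ are nonzero, and in these $q(l)=q_k+O(1/N)$. The weights change by $O(1/N)$ at each step. Hence (5.6) gives, for $0\le j-i\le M$ and $k\ge1$,

$$\langle F_i,F_j\rangle=q_i\cdots q_{j-1}+O(1/N),\tag{5.8}$$

$$AF_k=(F_k-q_kF_{k+1})-q_k(F_{k-1}-q_{k-1}F_k)+O(1/N).\tag{5.9}$$

*Exact orthogonality.* We remove the error term in (5.8) by a band completion (cf. [4]). With $\lambda=N^{-1/2}$, we seek vectors $y_k$ in the summand $\mathbb R^{M+1}$ such that

$$(1-\lambda)\langle F_i,F_j\rangle+\lambda\langle y_i,y_j\rangle=q_i\cdots q_{j-1}\qquad(0\le j-i\le M).\tag{5.10}$$

By (5.8), the Gram matrix prescribed for $y_k,\dots,y_{k+M}$ is $(q_k^{|i-j|})+O(N^{-1/2})$. The Toeplitz matrix $(q_k^{|i-j|})$ has the Poisson kernel as its symbol, so its eigenvalues are at least $(1-\hat q)/(1+\hat q)$. All the prescribed Gram matrices are thus positive definite for large $N$.

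The $y_k$ can now be chosen successively. Each has prescribed products with at most $M$ independent predecessors, and a remaining dimension is used to adjust its norm.

Set

$$e_k=q_0\cdots q_{k-1}\big(\sqrt{1-\lambda}\,F_k+\sqrt\lambda\,y_k\big)=q_0\cdots q_{k-1}\big(F_k+O(N^{-1/4})\big).$$

By (5.10), $\langle e_i,e_j\rangle=(q_0\cdots q_{j-1})^2$ for $0\le j-i\le M$. This gives (3.4) and $p_k\ne0$.

*Admissibility.* For large $N$ there are three cases.

- For $k=0$, choice (b) gives $\cos(p_0,Ae_0)>\mu$.
- For $1\le k\le N^2$, (5.9) gives $Ae_k=p_k-q_{k-1}q_kp_{k-1}+O(N^{-1/4})|e_k|_A$. So $c_k=q_{k-1}q_k$ is admissible.
- For $k>N^2$, the vectors $F_{k-1},F_k,F_{k+1}$ are those of the stationary sequence with $q=\hat q$. So $c_k=c$ is admissible by choice (a).

Append a null direction to $A$, take a small $h\neq0$ along it, and apply Lemma 3.1. □

## 6. Concluding remarks

Put $y=8\kappa/(\kappa+1)^2$. The bracket in (1.4) is at least $t^2+y(1-2t)\ge y-y^2$, and for $\kappa>1$ it tends to $8\kappa/(\kappa-1)^2$ as $t\to0$. Hence

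$$\epsilon_*(\kappa)^2=8/\kappa+O(\kappa^{-2}).$$

Some rounded values are:

| $\kappa$ | $1$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|---|
| $\epsilon_*(\kappa)$ | 0.910 | 0.620 | 0.266 | 0.089 | 0.028 |

For longer recurrences, fix $m\ge1$ and $\theta>0$, and let $\epsilon=\theta/\sqrt\kappa$ with $\kappa$ large. Theorem 4.1 guarantees convergence if $\theta<2$. Theorem 5.2, with $\sin\omega=2/\sqrt\kappa$, gives divergent examples if $\theta>2\sqrt{m+1}$. We have not determined the exact threshold for $m\ge2$. The second bound in (5.5) shows, however, that no finite $m$ is safe in all dimensions once $\mu<(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

The divergence is invisible to a stopping test based on the residual, but two simple measures prevent it for every $\epsilon<1$:

- One may restart at bounded intervals. Then (4.1), applied to each cycle, and (3.2) give convergence. Steepest descent is a special case.
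- One may apply a projector with null space $N(A)$, as proposed in [12].

The position of that projector matters. Projecting only the $z_k$ gives convergence in exact arithmetic, but it leaves the coefficients $c_k$ unchanged. In the exponentially divergent examples of Section 5, a single arbitrarily small error in $N(A)$, made while forming a search direction, would still grow without bound. Projecting each $\delta_k$ prevents this amplification.

As an illustration, take the example of [12]: the five-point Neumann Laplacian on the unit square, with mesh size $1/N$ and $B=\operatorname{diag}(A)$. The eigenvalues of $B^{-1}A$ are

$$1-\tfrac12\big(\cos(j\pi/N)+\cos(l\pi/N)\big),\qquad0\le j,l\le N,$$

so that $\kappa=2/\nu_{\min}\sim8N^2/\pi^2$. For $N\ge2$, both $\nu_{\min}$ and $2-\nu_{\min}$ are double eigenvalues, and their ratio is $\kappa-1$. FCG(1) therefore always converges to a solution if $\epsilon<\epsilon_*(\kappa)$, and it can diverge if $\epsilon\ge\epsilon_*(\kappa-1)$. Both values are asymptotic to $\pi/N$, so the critical inner tolerance is asymptotically $\pi$ times the mesh size.

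All these divergence statements concern the worst inner errors allowed by (1.2). We do not claim that a particular inner solver produces them.
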